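\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[square,numbers,sort&compress]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\I}{\mathbf{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Martingale convergence and its failure for the minimum mean square estimator under a sublinear operator}
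\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ji and Sun defined the minimum mean square estimator of a bounded random variable for a sublinear operator that is proper and continuous from above. We ask whether it obeys the martingale convergence theorem as the information increases. Convergence in mean square always holds. However, for every $g$-expectation whose generator $g(z)$ is sublinear and not linear, we construct an event, and a filtration that determines it, such that the estimated probability of the event has lower limit $0$ and upper limit $1$ almost surely. Among $g$-expectations with random, uniformly Lipschitz, sublinear generators, only the linear ones satisfy L\'evy's zero-one law, or Doob's maximal inequality, along all filtrations. We also determine exactly which rates of decrease of the minimax error force almost sure convergence. For general operators the excess errors must be summable. For operators whose densities are bounded below, the condition is the one that governs the convergence of general orthogonal series.
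\end{abstract}

\section{Introduction}

Under a single probability measure, least squares estimates settle down as information accumulates. If $\cC_n$ increases to $\cC_\infty$, then $E[\xi|\cC_n]\to E[\xi|\cC_\infty]$ almost surely. In particular, the conditional probability of an event that the data eventually determine converges to its indicator. This is L\'evy's zero-one law. It underlies the consistency of Bayes estimators and the path regularity of optimal filters.

Ji and Sun \cite{JS} replaced the expectation by a sublinear operator $\rho=\sup_{P\in\cP}E_P$ and defined $\rho(\xi|\cC)$ as the $\cC$-measurable minimizer of $\rho[(\xi-\eta)^2]$. They proved that it exists and is unique when $\rho$ is proper and continuous from above. They also showed that it differs from the conditional coherent risk measure of \cite{ADEHK} and from Peng's conditional $g$-expectation \cite{Peng}. The estimator was later extended to unbounded variables \cite{JKS1} and applied to robust filtering \cite{JKS2}. It is suited to filtering because it is defined for every sub $\sigma$-algebra, and so allows partial observation.

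We ask whether this estimator has a martingale convergence theorem. The closest results we know suggest that it should. Best approximations in $L^p$, $1<p<\infty$, are nonlinear and lack the tower property for $p\ne2$, yet they converge almost surely along every filtration (And\^o and Amemiya \cite{AA}; see \cite{LR} for Orlicz spaces). Martingale convergence theorems are also available for time consistent conditional sublinear expectations \cite{CJP}.

The answer is negative, already in the standard model of drift ambiguity. Let $\rho$ be the $g$-expectation on $[0,T]$ with $g(z)=\kappa|z|$ for any $\kappa>0$, or with any other sublinear $g(z)$ that is not linear. Our main result, Theorem \ref{thm-main}, gives an event $A\in\cF_T$ and $\sigma$-algebras $\cC_n$ increasing to $\cF_T$ such that
\[
\liminf_{n\to\infty}\rho(\I_A|\cC_n)=0,\qquad \limsup_{n\to\infty}\rho(\I_A|\cC_n)=1\qquad\text{almost surely.}
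\]
Thus the observations determine $A$, and still the optimal estimator is infinitely often almost certain of the wrong answer. The theorem also treats random, uniformly Lipschitz, sublinear generators. In that class, the validity along all filtrations of the zero-one law, or of a weak type maximal inequality, is equivalent to linearity (Corollary \ref{cor-linear}).

We then find what replaces the martingale convergence theorem. Let $\rho$ be proper and continuous from above, let $\xi$ be bounded, and let $v_n$ be the minimax error given $\cC_n$. The estimators always converge in mean square. They converge almost surely if $\sum_n(v_n-v_\infty)<\infty$, and for strictly decreasing errors no other rate suffices (Theorem \ref{thm-general}). If the densities of the measures in $\cP$ are bounded below, the rates that suffice are exactly those for which $\sum_n\sqrt{v_n-v_{n+1}}\,\varphi_n$ converges almost surely for every orthonormal sequence $(\varphi_n)$ (Theorem \ref{thm-orth}). These rates are known from the work of Paszkiewicz \cite{Pas} and Bednorz \cite{Bed}.

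The proof of the main theorem draws on three classical ideas. Conditioning can spread a set of probabilities far apart, which is called dilation \cite{SW}. A logarithmic spike can be moved across a circle at little cost, as in Menshov's divergent orthogonal series \cite{Men}. A Bayes rule with constant risk is minimax \cite{HL}. We construct a path of priors along which the posterior probability of a rare event spikes at most observations, while the risk functions have small total variation in the supremum norm. A small, carefully timed release of information then makes all these risk functions constant, so that each prior on the path becomes least favourable in its turn.

Section 2 formulates the problem. Section 3 proves convergence in mean square, and almost sure convergence when $\rho$ is time consistent along the given filtration. Section 4 treats $g$-expectations and Section 5 gives the sharp rates. The quoted results are stated in the appendix.

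\section{Problem formulation}

\subsection{Preliminary}

Let $(\Omega,\cF,P_0)$ be a probability space and let $\mathbb{F}$ be the space of bounded measurable functions. ``Almost surely'' refers to $P_0$.

\begin{definition}
A sublinear operator is a map $\rho:\mathbb{F}\to\mathbb{R}$ that is monotone, subadditive and positively homogeneous, and preserves constants. We write $\cP$ for the set of linear functionals dominated by $\rho$. The operator is continuous from above if $\zeta_n\downarrow0$ implies $\rho(\zeta_n)\downarrow0$, in which case $\cP$ consists of probability measures. It is proper if each of them is equivalent to $P_0$.
\end{definition}

\emph{Throughout the paper, sublinear operators are proper and continuous from above.} In our examples $\rho=\sup_{Q\in\mathcal Q}E_Q$ for a family $\mathcal Q$ of probability measures $Q\ll P_0$. Both properties then follow if
\begin{equation}\label{eq-check}
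\Big\{\frac{dQ}{dP_0}:Q\in\mathcal Q\Big\}\text{ is uniformly integrable, and }\inf_{Q\in\mathcal Q}Q(B)>0\text{ whenever }P_0(B)>0.
\end{equation}
Indeed, the first condition gives continuity from above, and every $P\in\cP$ satisfies $\inf_QQ(B)\le P(B)\le\sup_QQ(B)$.

\subsection{Estimators along a filtration}

For $\xi\in\mathbb{F}$ and a sub $\sigma$-algebra $\cC$, the minimum mean square estimator $\rho(\xi|\cC)$ is the minimizer of $\rho[(\xi-\eta)^2]$ over bounded $\cC$-measurable $\eta$. By Theorem \ref{thm-JS} it exists, is almost surely unique, and is the conditional expectation of $\xi$ under some measure in $\cP$. In particular, we may take it between $\inf\xi$ and $\sup\xi$.

Given a filtration $\cC_1\subset\cC_2\subset\cdots$, put $\cC_\infty=\bigvee_n\cC_n$ and
\[
\eta_n=\rho(\xi|\cC_n),\qquad v_n=\rho[(\xi-\eta_n)^2],\qquad 1\le n\le\infty.
\]

\begin{problem}\label{prob}
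When does $\eta_n\to\eta_\infty$ hold almost surely?
\end{problem}

We shall identify estimators, exactly or approximately, with the following lemma.

\begin{lemma}\label{lem-verify}
Let $\cC$ be a sub $\sigma$-algebra.

i) If $Q\in\cP$, $\bar\eta=E_Q[\xi|\cC]$ and $\rho[(\xi-\bar\eta)^2]=E_Q[(\xi-\bar\eta)^2]$, then $\bar\eta=\rho(\xi|\cC)$.

ii) Let $\xi,\xi'$ take values in $[0,1]$, let $Q$ be a probability measure equivalent to $P_0$, and put $\bar\eta=E_Q[\xi'|\cC]$. Suppose that $E_Q[\zeta]\le\rho(\zeta)+\gamma$ for every $\cC\vee\sigma(\xi')$-measurable $\zeta$ with values in $[0,1]$, and that
\[
\rho[(\xi'-\bar\eta)^2]\le E_Q[(\xi'-\bar\eta)^2]+\gamma,\qquad \rho(\I_{\{\xi\ne\xi'\}})\le\gamma.
\]
Then $E_Q[(\rho(\xi|\cC)-\bar\eta)^2]\le4\gamma$.

iii) If $A\in\cF$ and $F\in\cC$, then $\rho(\I_{A\triangle F}|\cC)=|\rho(\I_A|\cC)-\I_F|$.
\end{lemma}

\begin{proof}
i) For any competitor $\eta$ we have $\rho[(\xi-\eta)^2]\ge E_Q[(\xi-\eta)^2]\ge E_Q[(\xi-\bar\eta)^2]$.

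ii) Put $\hat\eta=\rho(\xi|\cC)$. All the squared errors below lie in $[0,1]$. Hence
\begin{align*}
E_Q[(\hat\eta-\bar\eta)^2]+E_Q[(\xi'-\bar\eta)^2]&=E_Q[(\xi'-\hat\eta)^2]\le\rho[(\xi-\hat\eta)^2]+2\gamma\\
&\le\rho[(\xi-\bar\eta)^2]+2\gamma\le E_Q[(\xi'-\bar\eta)^2]+4\gamma.
\end{align*}

iii) The map $\eta\mapsto\eta'=\eta\I_{F^c}+(1-\eta)\I_F$ permutes the competitors, and $(\I_{A\triangle F}-\eta')^2=(\I_A-\eta)^2$. If $0\le\eta\le1$, then $\eta'=|\eta-\I_F|$.
\end{proof}

\section{Convergence results}

\subsection{Convergence in mean square}

\begin{proposition}\label{prop-mean}
Let $\xi\in\mathbb{F}$. There are measures $\hat P_n\in\cP$ such that
\begin{equation}\label{eq-increment}
E_{\hat P_n}[(\eta_n-\eta_m)^2]\le v_m-v_n,\qquad 1\le m\le n\le\infty.
\end{equation}
Moreover $v_n\downarrow v_\infty$, $\eta_n\to\eta_\infty$ in probability, and $\rho[(\eta_n-\eta_\infty)^2]\to0$.
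\end{proposition}

\begin{proof}
Let $\hat P_n$ be the measure given by Theorem \ref{thm-JS} for $\cC_n$. Since $\eta_m$ is $\cC_n$-measurable,
\[
v_m\ge E_{\hat P_n}[(\xi-\eta_m)^2]=v_n+E_{\hat P_n}[(\eta_n-\eta_m)^2].
\]
This proves (\ref{eq-increment}).

If $\zeta_n$ is uniformly bounded and tends to $0$ almost surely, then continuity from above, applied to $\sup_{k\ge n}|\zeta_k|$, gives $\rho(|\zeta_n|)\to0$. By passing to subsequences, the same holds for convergence in probability. As $E_{P_0}[\eta_\infty|\cC_n]\to\eta_\infty$, it follows that
\[
v_\infty\le v_n\le\rho[(\xi-E_{P_0}[\eta_\infty|\cC_n])^2]\longrightarrow v_\infty.
\]
By (\ref{eq-increment}), $\eta_m\to\eta_\infty$ in $L^2(\hat P_\infty)$. Since $\hat P_\infty$ is equivalent to $P_0$, the remaining assertions follow.
\end{proof}

\subsection{The time consistent case}

Put $\rho_n(\zeta)=\operatorname{ess\,sup}_{P\in\cP}E_P[\zeta|\cC_n]$. We say that $\rho$ is time consistent along $(\cC_n)$ if $\rho\circ\rho_n=\rho$ and $\rho_n\circ\rho_{n+1}=\rho_n$ for all $n$. A sublinear $g$-expectation has this property along the Brownian filtration, sampled at any increasing sequence of times.

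\begin{proposition}\label{prop-stable}
If $\rho$ is time consistent along $(\cC_n)$, then $\eta_n\to\eta_\infty$ almost surely for every $\xi\in\mathbb{F}$.
\end{proposition}

\begin{proof}
We may assume $|\xi|\le1$. Put $S_n=\rho_n[(\xi-\eta_n)^2]$ and let $\eta$ be bounded and $\cC_n$-measurable. Replacing $\eta_n$ by $\eta$ on the event $\{\rho_n[(\xi-\eta)^2]<S_n\}$ gives another minimizer, because $\rho=\rho\circ\rho_n$. By uniqueness $\eta=\eta_n$ on this event, so the event is null. Thus $S_n\le\rho_n[(\xi-\eta)^2]$.

For $c\in[-1,1]$ put $V_n(c)=\rho_n[(\xi-c)^2]$. Taking $\eta=(c+\eta_n)/2$ gives the first of the inequalities
\[
\tfrac12(c-\eta_n)^2\le V_n(c)-S_n\le4|c-\eta_n|,
\]
and the second is immediate. Under any $P\in\cP$, the sequence $V_n(c)$ is a bounded supermartingale. So is $S_n$, since $S_{n+1}\le\rho_{n+1}[(\xi-\eta_n)^2]$. Hence, almost surely, $V_n(c)-S_n$ converges for all rational $c$. If $x$ and $y$ are limit points of $\eta_n(\omega)$, then $\frac12(c-y)^2\le4|c-x|$ for all such $c$, and so $x=y$. Proposition \ref{prop-mean} identifies the limit.
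\end{proof}

\section{The zero-one law under $g$-expectations}

Let $W$ be a $d$-dimensional Brownian motion under $P_0$, let $(\cF_t)_{0\le t\le T}$ be its augmented filtration, and take $\cF=\cF_T$. Let $g(t,\omega,z)$ be progressively measurable and sublinear in $z\in\mathbb{R}^d$, with $|g(t,\omega,z)|\le\kappa|z|$ for a constant $\kappa$. Put
\[
\Theta_t(\omega)=\{\theta\in\mathbb{R}^d:\theta\cdot z\le g(t,\omega,z)\text{ for all }z\}.
\]
A progressively measurable process $\theta$ with $\theta_t\in\Theta_t$ is called admissible. For such a process, let
\[
Z^\theta_t=\exp\Big(\int_0^t\theta_s\cdot dW_s-\frac12\int_0^t|\theta_s|^2ds\Big),\qquad dP^\theta=Z_T^\theta\,dP_0.
\]
In this section $\rho$ is the $g$-expectation. We use it only through its representation \cite{EPQ,CE}
\[
\rho(\zeta)=\sup_{\theta\text{ admissible}}E_{P^\theta}[\zeta].
\]
The variables $Z^\theta_T$ and $1/Z_T^\theta$ are bounded in $L^2(P_0)$, so (\ref{eq-check}) holds.

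Let $\theta^+_t$ and $\theta^-_t$ be the lexicographically largest and smallest points of the compact convex set $\Theta_t$. They are progressively measurable. Put
\[
\theta^*=\tfrac12(\theta^++\theta^-),\qquad\beta=\tfrac12(\theta^+-\theta^-),\qquad P^*=P^{\theta^*},\qquad Z^*=Z^{\theta^*}.
\]
Then $\theta^*+\alpha\beta$ is admissible for every progressively measurable $\alpha$ with values in $[-1,1]$. Also, $\beta_t(\omega)\ne0$ exactly when $g(t,\omega,\cdot)$ is not linear. Define
\[
\Omega_{a,b}=\Big\{\int_a^b|\beta_t|^2dt>0\Big\},\qquad\Omega_\tau=\bigcap_{0\le a<\tau}\Omega_{a,\tau}.
\]
So $\Omega_\tau$ is the event that $g$ is nonlinear on a set of positive measure in every left neighbourhood of $\tau$.

\subsection{A detection problem with constant risk}

For an integer $L\ge1$ put
\[
H=\sum_{k=1}^L\frac1k,\qquad K(y)=\frac1{2H}\sum_{k=1}^L\frac{\cos ky}{k}.
\]
A \emph{random wave of order $L$} is a function $f(y)=\cos(my+\phi)$, where $m$ and $\phi$ are independent, $\phi$ is uniform on $[0,2\pi)$, and $m$ takes the value $k\in\{1,\dots,L\}$ with probability $1/(kH)$. We identify $f$ with $(m,\phi)$. Then
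\begin{equation}\label{eq-cov}
E[f(x)]=0,\qquad E[f(x)f(y)]=K(x-y),\qquad |K|\le K(0)=\tfrac12.
\end{equation}
On $\{-1,1\}\times[0,2\pi]$ we use the distance $|(s,x)-(s',x')|=|s-s'|+|x-x'|$.

\begin{lemma}\label{lem-wave}
Fix $|a|\le1/2$ and a wave $f(y)=\cos(my+\phi)$ with $1\le m\le L$. For $u=(s,x)$ put
\[
\Psi(u)=\frac1{2\pi}\int_0^{2\pi}\sum_{R=\pm1}\frac{1+Rf(y)}2\,\big(1+saRK(x-y)\big)^{-2}\,dy.
\]
Then $|\Psi(u)-\Psi(u')|\le|u-u'|/H$.
\end{lemma}

\begin{proof}
Expand $(1+z)^{-2}=\sum_{n\ge0}(n+1)(-z)^n$. The terms with $n$ even contribute a number $\Psi_0$ that does not depend on $u$. Since $K^n$ is an even function, its normalized convolution with $f$ is $\widehat{K^n}(m)f$, where the hat denotes Fourier coefficients. Therefore
\[
\Psi(s,x)=\Psi_0-c\,sf(x),\qquad c=\sum_{n\text{ odd}}(n+1)a^n\,\widehat{K^n}(m).
\]
The Fourier coefficients of $K'$ are bounded by $1/(4H)$, and the absolute values of those of $K$ sum to $1/2$. From $(K^n)'=nK^{n-1}K'$ we get $m|\widehat{K^n}(m)|\le n2^{1-n}/(4H)$. Hence
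\[
|c|\le\frac1{2mH}\sum_{n\ge1}n(n+1)4^{-n}=\frac{16}{27\,mH}.
\]
Finally, $|sf(x)-s'f(x')|\le m|u-u'|$.
\end{proof}

Thus $K$ always has height $1/2$, whereas the Lipschitz constant of $\Psi$ tends to zero as $L\to\infty$, uniformly in the wave. We use this on $r$ nested scales.

Fix $r\ge1$. Choose orders $L_j$, with corresponding $H_j$ and $K_j$, and finite sets $\mathbb U_j=\{-1,1\}\times\mathbb X_j$ successively for $j=1,\dots,r$. First take $L_j$ so large that
\[
H_j\ge30\,r\prod_{i<j}\#\mathbb U_i.
\]
Then take $\mathbb X_j\subset[0,2\pi]$ so fine that for every $y$ some $x\in\mathbb X_j$ satisfies $K_j(x-y)\ge1/4$.

Order each $\mathbb U_j$ lexicographically. List $\mathbb U_1\times\dots\times\mathbb U_r$ in lexicographic order as $u^1,\dots,u^N$, and write $u^n_j=(s^n_j,x^n_j)$. Coordinate $j$ passes through $\mathbb U_j$ exactly $\prod_{i<j}\#\mathbb U_i$ times. One passage, including the return to the first point, has length at most $4+8\pi<30$. Consequently
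\begin{equation}\label{eq-length}
c_n:=\sum_{i<n}\sum_{j=1}^r\frac{|u^{i+1}_j-u^i_j|}{H_j}\le1,\qquad1\le n\le N.
\end{equation}
All these objects, and in particular $N$, depend only on $r$.

\begin{lemma}\label{lem-detect}
Let $0<p<1/12$. Suppose that, under a probability measure $Q_0$, the following are independent: a $\sigma$-algebra $\cH$, random waves $f_1,\dots,f_r$ of orders $L_1,\dots,L_r$, and a uniform variable $V$. Let $D_1,\dots,D_r$ be $\cH$-measurable with $|D_j|\le1/2$. Write $f=(f_j)$ and $D=(D_j)$, and define probability measures $Q_1,\dots,Q_N$ by
\begin{equation}\label{eq-Qn}
\frac{dQ_n}{dQ_0}=\prod_{j=1}^r\big(1+s^n_jf_j(x^n_j)D_j\big).
\end{equation}
Then there are events $A,B\in\sigma(V)$, $\sigma$-algebras
\[
\cH\subset\cG_1\subset\dots\subset\cG_N\subset\cH\vee\sigma(f,V),
\]
constants $w_n$, and $[0,1]$-valued Borel functions $\bar\eta_n$ of $(f,D,V)$ such that:

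i) $Q_0(A)\le7p$ and $Q_0(B)=12p$;

ii) $\bar\eta_n=E_{Q_n}[\I_A|\cG_n]$;

iii) for every value of $(f,D)$, the integral of $(\I_A-\bar\eta_n)^2$ over $V$ equals $w_n$;

iv) on $B^c\cap\{D\ne0\}$ we have $\max_n\bar\eta_n\ge1-4\big(p\sum_j|D_j|\big)^{-1}$.
\end{lemma}

\begin{proof}
From $V$ extract the following independent variables: $\chi,\chi'\in\{0,1\}$ with means $p$ and $1/2$; $Y_1,\dots,Y_r$ uniform on $[0,2\pi)$; and $U,U_1,\dots,U_r$ uniform on $[0,1]$. Put $R_j=1$ if $2U_j\le1+\chi f_j(Y_j)$, and $R_j=-1$ otherwise. So $R_j$ is a noisy sample of the wave $f_j$ if $\chi=1$, and is pure noise if $\chi=0$. Under each $Q_n$, the variable $V$ is still uniform and independent of $\cH\vee\sigma(f)$.

\emph{Step 1: the posterior probabilities.} By (\ref{eq-cov}), integrating
\[
\prod_j\big(1+s^n_jf_j(x^n_j)D_j\big)\big(1+\chi R_jf_j(Y_j)\big)
\]
over the law of $f$, with the other variables fixed, gives $1$ if $\chi=0$. If $\chi=1$ it gives
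\[
\Lambda_n=\prod_j\big(1+s^n_jD_jR_jK_j(x^n_j-Y_j)\big).
\]
Bayes' formula yields
\[
\pi_n:=\frac{p\Lambda_n}{1-p+p\Lambda_n}=E_{Q_n}[\chi\,|\,\cH\vee\sigma(Y,R)].
\]
For every value of $(D,Y,R)$ there is an $n$ such that $s^n_jD_jR_j=|D_j|$ and $K_j(x^n_j-Y_j)\ge1/4$ for all $j$. For this $n$ we have $\Lambda_n\ge\frac14\sum_j|D_j|$. Hence, if $D\ne0$,
\begin{equation}\label{eq-spike}
\max_n\pi_n\ge1-\frac4{p\sum_j|D_j|}.
\end{equation}

\emph{Step 2: the risk functions.} Fix $(f,D)$, and let $E$ denote integration over $V$. Put
\[
\ell_n(f,D)=E[(\chi-\pi_n)^2]=p\,E[(1-\pi_n)^2|\chi=1]+(1-p)\,E[\pi_n^2|\chi=0].
\]
Since $(1-p)\pi_n^2\le p\Lambda_n$ and $E[\Lambda_n|\chi=0]=1$, we have $0\le\ell_n\le2p$.

Given $\chi=0$, the pairs $(s^n_jR_j,\ x^n_j-Y_j\bmod2\pi)$ are independent and uniform. So the second term of $\ell_n$ does not depend on $n$. In the first term, fix $j$ and condition on $(Y_i,R_i)_{i\ne j}$. Let $q>0$ be $p/(1-p)$ times the product of the factors of $\Lambda_n$ with $i\ne j$. Then
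\[
(1-\pi_n)^2=(1+q)^{-2}\big(1+s^n_j\,a\,R_jK_j(x^n_j-Y_j)\big)^{-2},\qquad a=\frac{qD_j}{1+q}.
\]
Lemma \ref{lem-wave} applies to the integral over $(Y_j,R_j)$. Changing the coordinates of $u^n$ into those of $u^{n+1}$ one at a time, we obtain
\[
|\ell_{n+1}(f,D)-\ell_n(f,D)|\le p(c_{n+1}-c_n).
\]
Thus $\ell_n+pc_n$ is nondecreasing in $n$ for every $(f,D)$. By (\ref{eq-length}) it lies in $[0,3p]$.

\emph{Step 3: making the risk constant.} Define
\[
B=\{U\le12p\},\qquad B_n=\big\{U\le4(1-12p)\big(\ell_n(f,D)+pc_n\big)\big\}.
\]
By Step 2, $B_1\subset\dots\subset B_N\subset B$. Put
\begin{align*}
\I_A&=\chi\I_{B^c}+\chi'\I_B,\\
\cG_n&=\cH\vee\sigma\big(Y,\,R,\,B,\,B_1,\dots,B_n,\,\chi'\I_{B_n}\big),\\
\bar\eta_n&=\pi_n\I_{B^c}+\chi'\I_{B_n}+\tfrac12\I_{B\setminus B_n}.
\end{align*}
On $B$ the event $A$ is decided by the coin $\chi'$, which is revealed once $B_n$ occurs. The $\cG_n$ increase because the $B_n$ do. Property i) is clear, and iv) follows from (\ref{eq-spike}).

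We check ii) on three $\cG_n$-measurable sets. On $B^c$ the trace of $\cG_n$ is that of $\cH\vee\sigma(Y,R)$, and $U$ is independent of $\cH\vee\sigma(\chi,Y,R)$, so Step 1 applies. On $B_n$ the value $\I_A=\chi'$ is observed. On $B\setminus B_n$ the observations are functions of variables independent of $\chi'$.

Finally, for every $(f,D)$,
\[
E[(\I_A-\bar\eta_n)^2]=(1-12p)\ell_n+\tfrac14\big[12p-4(1-12p)(\ell_n+pc_n)\big]=3p-(1-12p)pc_n.
\]
This proves iii).
\end{proof}

\subsection{Embedding in a time interval}

We now place this experiment in a time interval $[a,b]$. The waves are generated in a very short initial period, which is hidden from the observer. A choice of drift then produces the densities (\ref{eq-Qn}). The variable $V$ is generated afterwards, in a period too short for any drift to change its law appreciably.

\begin{proposition}\label{prop-block}
Let $0\le a<b\le T$ and $0<\eps<1$. There exist an event $A\in\cF_b$ with $\rho(\I_A)\le\eps$, $\sigma$-algebras $\cF_a\subset\cG_1\subset\dots\subset\cG_N\subset\cF_b$, and $\gamma>0$ with the following property. If $\xi$ takes values in $[0,1]$ and $\rho(\I_{\{\xi\ne\I_A\}})\le\gamma$, then
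\[
P^*\Big(\Omega_{a,b}\cap\Big\{\max_{n\le N}\rho(\xi|\cG_n)<1-\eps\Big\}\Big)\le\eps.
\]
\end{proposition}

\begin{proof}
Put $p=\eps/96$ and $\lambda=8/(p\eps)$.

\emph{Step 1: admissible products.} The process $M_t=\int_0^t\beta_s\cdot(dW_s-\theta^*_sds)$ is a continuous $P^*$-martingale. Choose $a<a'<b'<b$ with $P^*(\Omega_{a,b}\setminus\Omega_{a',b'})\le\eps/8$. Let $a'=t_0<\dots<t_r=b'$ be a uniform partition, and put
\[
\tau_j=t_j\wedge\inf\{t\ge t_{j-1}:|M_t-M_{t_{j-1}}|\ge1\},\qquad X^j_t=\tfrac12(M_{t\wedge\tau_j}-M_{t\wedge t_{j-1}}).
\]
Set $\tilde D_j=X^j_T$. Then $|X^j|\le1/2$. As $r\to\infty$ we have $\max_j|\tilde D_j|\to0$ almost surely, and $\sum_j\tilde D_j^2\to\frac14\int_{a'}^{b'}|\beta_t|^2dt$ in probability. So $\sum_j|\tilde D_j|\to\infty$ in probability on $\Omega_{a',b'}$. Fix $r$ such that
\begin{equation}\label{eq-variation}
P^*\Big(\Omega_{a,b}\cap\Big\{\sum_j|\tilde D_j|<\lambda+1\Big\}\Big)\le\frac\eps4.
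\end{equation}
This determines $N$. Put $\gamma=\eps^3/(128\,N2^r)$.

Let $y_1,\dots,y_r$ be $\cF_{a'}$-measurable with values in $[-1,1]$. The martingales $X^j$ move on disjoint intervals. Hence $\prod_j(1+y_jX^j_t)$ is the stochastic exponential of $\int\alpha\,dM$, where
\[
\alpha_t=\sum_j\frac{y_j}{2(1+y_jX^j_t)}\,\I_{\{t_{j-1}<t\le\tau_j\}},\qquad|\alpha_t|\le1.
\]
It follows that
\begin{equation}\label{eq-admissible}
\prod_j(1+y_j\tilde D_j)\,dP^*=dP^{\theta^*+\alpha\beta},\qquad P^{\theta^*+\alpha\beta}\in\cP.
\end{equation}

\emph{Step 2: the experiment.} Let $0<h<\min(a'-a,\,b-b')$, and put
\[
\cH=\cF_a\vee\sigma(W_t-W_{a+h}:a+h\le t\le b').
\]
Choose $f=(f_1,\dots,f_r)$ as a Borel function of $W_{a+h}-W_a$, and $V$ as a Borel function of $W_{b'+h}-W_{b'}$, so that under $P_0$ they have the laws required in Lemma \ref{lem-detect}. Define
\[
D_j=E_{P_0}[\tilde D_j|\cH],\qquad Z=E_{P_0}[Z^*_{b'}|\cH],\qquad dQ_0=Z\,dP_0.
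\]
Since $Z$ is $\cH$-measurable, $\cH$, $f$ and $V$ are independent under $Q_0$, and $f$ and $V$ keep their laws. Apply Lemma \ref{lem-detect}. The measures $Q_n$ are equivalent to $P_0$, and $A$, $B$, $\cG_n$ and $\bar\eta_n$ are all measurable with respect to $\cF_{b'+h}$.

For $1\le n\le N$, let $\tilde Q_n\in\cP$ be the measure (\ref{eq-admissible}) with $y_j=s^n_jf_j(x^n_j)$. Put $\tilde Q_0=P^*$. For $0\le n\le N$, the $L^1(P_0)$ distance between the densities of $Q_n$ and $\tilde Q_n$ on $\cF_{b'+h}$ is at most
\begin{equation}\label{eq-TV}
2^r\Big(E_{P_0}|Z^*_{b'+h}-Z|+\sum_jE_{P_0}\big[Z\,|D_j-\tilde D_j|\big]\Big).
\end{equation}
As $h\downarrow0$, the $\sigma$-algebra $\cH$ increases to $\cF_{b'}$. Hence $D_j\to\tilde D_j$ and $Z\to Z^*_{b'}$ in $L^2(P_0)$. Also $Z^*_{b'+h}\to Z^*_{b'}$ in $L^2(P_0)$. Fix $h$ so small that (\ref{eq-TV}) is at most $\gamma$, that $(e^{\kappa^2h}-1)^{1/2}\le\gamma$, and that
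\begin{equation}\label{eq-Dclose}
P^*\Big(\sum_j|D_j-\tilde D_j|>1\Big)\le\frac\eps4.
\end{equation}

\emph{Step 3: approximate saddle points.} Let $\zeta$ be $\cF_{b'+h}$-measurable with values in $[0,1]$, and suppose that $E_{P_0}[\zeta|\cF_{b'}]$ is a constant $w$. For every admissible $\theta$,
\[
E_{P^\theta}[\zeta]\le E_{P_0}[Z^\theta_{b'}\zeta]+E_{P_0}|Z^\theta_{b'+h}-Z^\theta_{b'}|\le w+(e^{\kappa^2h}-1)^{1/2}.
\]
So $\rho(\zeta)\le w+\gamma$. Now $(f,D)$ is $\cF_{b'}$-measurable, and $V$ is independent of $\cF_{b'}$ under $P_0$. Parts i) and iii) of Lemma \ref{lem-detect} therefore give
\[
\rho(\I_A)\le7p+\gamma\le\eps,\qquad\rho[(\I_A-\bar\eta_n)^2]\le w_n+\gamma=E_{Q_n}[(\I_A-\bar\eta_n)^2]+\gamma.
\]

Let $\xi$ be as in the statement. By the bound on (\ref{eq-TV}), Lemma \ref{lem-verify} ii) applies with $\xi'=\I_A$ and $Q=Q_n$. It gives $E_{Q_n}[(\rho(\xi|\cG_n)-\bar\eta_n)^2]\le4\gamma$. Since $Q_n\ge2^{-r}Q_0$, the event
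\[
G=\Big\{\max_n|\rho(\xi|\cG_n)-\bar\eta_n|>\frac\eps2\Big\}
\]
satisfies $Q_0(G)\le16N2^r\gamma/\eps^2=\eps/8$. Also $Q_0(B)=\eps/8$. Hence
\begin{equation}\label{eq-bad}
P^*(G\cup B)\le\frac\eps4+\gamma\le\frac\eps2.
\end{equation}
On $\Omega_{a,b}$, outside the events in (\ref{eq-variation}), (\ref{eq-Dclose}) and (\ref{eq-bad}), we have $\sum_j|D_j|\ge\lambda$. There Lemma \ref{lem-detect} iv) gives $\max_n\bar\eta_n\ge1-\eps/2$, and so $\max_n\rho(\xi|\cG_n)\ge1-\eps$.
\end{proof}

\subsection{Failure of the zero-one law}

\begin{theorem}\label{thm-main}
Let $g$ be a progressively measurable sublinear generator with $|g(t,\omega,z)|\le\kappa|z|$, let $\rho$ be its $g$-expectation, and let $0<\tau\le T$. There exist an event $A\in\cF_\tau$ and a filtration $(\cC_n)$ with $\cC_\infty=\cF_\tau$ such that
\[
\liminf_{n\to\infty}\rho(\I_A|\cC_n)=0,\qquad\limsup_{n\to\infty}\rho(\I_A|\cC_n)=1\qquad\text{almost surely on }\Omega_\tau.
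\]
If $g=g(z)$ is not linear, this holds with $\tau=T$ almost surely on all of $\Omega$.
\end{theorem}

\begin{proof}
Put $a_k=\tau(1-2^{-k})$. For $k=1,2,\dots$ in turn, apply Proposition \ref{prop-block} on $[a_{k-1},a_k]$ with
\[
\eps_k=2^{-k}\min(1,\gamma_1,\dots,\gamma_{k-1}).
\]
Denote the resulting objects by $A_k$, $\cG_{k,1},\dots,\cG_{k,N_k}$ and $\gamma_k$. Since
\[
\cF_{a_{k-1}}\subset\cG_{k,1}\subset\dots\subset\cG_{k,N_k}\subset\cF_{a_k},
\]
listing these blocks one after another gives a filtration $(\cC_n)$ with $\cC_\infty=\cF_\tau$.

As $\sum_kP^*(A_k)\le\sum_k\eps_k<\infty$, almost surely only finitely many $A_k$ occur. Let $A$ be the event that their number is finite and odd. Put $F_k=A_1\triangle\cdots\triangle A_{k-1}\in\cF_{a_{k-1}}$. Almost surely $\I_{F_k}=\I_A$ for all large $k$.

The events $A\triangle F_k$ and $A_k$ agree outside $\bigcup_{j>k}A_j$. Each measure in $\cP$ gives this union probability at most $\sum_{j>k}\eps_j\le\gamma_k$. We can therefore use $\xi=\I_{A\triangle F_k}$ in the $k$-th block. By Lemma \ref{lem-verify} iii),
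\[
P^*\Big(\Omega_{a_{k-1},a_k}\cap\Big\{\max_{n\le N_k}|\rho(\I_A|\cG_{k,n})-\I_{F_k}|<1-\eps_k\Big\}\Big)\le\eps_k.
\]
On $\Omega_\tau$, infinitely many of the events $\Omega_{a_{k-1},a_k}$ occur. The Borel--Cantelli lemma shows that
\[
\limsup_n|\rho(\I_A|\cC_n)-\I_A|=1\quad\text{almost surely on }\Omega_\tau.
\]
By Proposition \ref{prop-mean}, $\rho(\I_A|\cC_n)\to\I_A$ in probability, so the corresponding lower limit is $0$ almost surely. The estimators lie in $[0,1]$, and the first assertion follows. If $g=g(z)$ is not linear, then $\beta$ is a nonzero constant and $\Omega_T=\Omega$.
\end{proof}

\begin{corollary}\label{cor-linear}
For $g$ and $\rho$ as in Theorem \ref{thm-main}, the following are equivalent.

i) The function $g(t,\omega,\cdot)$ is linear for $dt\otimes dP_0$-almost every $(t,\omega)$.

ii) $\rho(\xi|\cC_n)$ converges almost surely for every $\xi\in\mathbb{F}$ and every filtration $(\cC_n)$.

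iii) $\rho(\I_A|\cC_n)\to\I_A$ almost surely for every filtration $(\cC_n)$ and every $A\in\cC_\infty$.

iv) There are $q\in[1,\infty)$ and $C<\infty$ such that, for all $\xi\in\mathbb{F}$, all filtrations and all $\lambda>0$,
\[
\rho\big(\I_{\{\sup_n|\rho(\xi|\cC_n)|\ge\lambda\}}\big)\le C\lambda^{-q}\rho(|\xi|^q).
\]
\end{corollary}

\begin{proof}
Under i) we have $\rho=E_{P^*}$, and ii)--iv) are the theorems of L\'evy and Doob.

Suppose that i) fails. For each $\omega$, almost every $t$ with $\beta_t(\omega)\ne0$ is a density point of the set of such times, and then $\omega\in\Omega_t$. By Fubini's theorem $P_0(\Omega_\tau)>0$ for some $\tau$. So Theorem \ref{thm-main} contradicts ii) and iii).

Next apply Proposition \ref{prop-block} on $[0,T]$ with $\eps\le1/2$, and take $\xi=\I_A$ and $\lambda=1/2$. Then iv) would give $P^*(\Omega_{0,T})-\eps\le C2^q\eps$. This is false for small $\eps$.
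\end{proof}

\begin{remark}
The $\sigma$-algebras in Theorem \ref{thm-main} can be taken finite, with $\cC_\infty=\cF_\tau$ up to null sets. Each $\cC_n$ is countably generated up to null sets. By Proposition \ref{prop-mean}, we can choose finite $\cC_n'\subset\cC_n$, containing $\cC'_{n-1}$ and the first $n$ generators of $\cC_1,\dots,\cC_n$, such that
\[
P_0\big(|\rho(\I_A|\cC'_n)-\rho(\I_A|\cC_n)|>2^{-n}\big)\le2^{-n}.
\]
\end{remark}

\begin{remark}
Reveal the $\sigma$-algebras of the $k$-th block one after another during $[a_k,a_{k+1})$. This gives a right-continuous subfiltration of $(\cF_t)$ along which, on $\Omega_\tau$, the estimator has no left limit at $\tau$. So the minimum mean square filter need not be a semimartingale. Our filtration is specially constructed, and the theorem does not decide Problem \ref{prob} for the observation filtration of a given diffusion model.
\end{remark}

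\section{Sharp conditions for almost sure convergence}

We return to general sublinear operators and ask which error sequences $(v_n)$ force almost sure convergence. By (\ref{eq-increment}), $v_n=v_{n+1}$ implies $\eta_n=\eta_{n+1}$, so repeated values can be discarded.

\begin{definition}
A rate is a sequence $1=e_1>e_2>\cdots$ tending to $0$. An estimation problem $(\rho,\xi,(\cC_n))$ with $\xi$ bounded, on any probability space, has rate $(e_n)$ if $v_n-v_\infty=Ce_n$ for some $C>0$ and all $n$.
\end{definition}

\subsection{General operators}

\begin{theorem}\label{thm-general}
Let $(e_n)$ be a rate.

i) If $\sum_ne_n<\infty$, then $\eta_n\to\eta_\infty$ almost surely in every problem with this rate.

ii) If $\sum_ne_n=\infty$ and $0<\eps\le1/8$, there is a problem with this rate in which $\xi$ is $\cC_\infty$-measurable, $|\xi|\le1$, and
\[
P_0\big(\xi=0,\ \limsup\nolimits_n\eta_n=1\big)=1-\eps.
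\]
\end{theorem}

\begin{proof}
i) By (\ref{eq-increment}), $E_{\hat P_\infty}[\sum_n(\eta_n-\eta_\infty)^2]<\infty$.

ii) Put $I_k=\{n\le k:e_n\le2e_k\}$. We first choose numbers $a_n$ with
\begin{equation}\label{eq-an}
0<a_n\le\frac{\eps e_n}6,\qquad\sum_na_n=\infty,\qquad\lim_{k\to\infty}\sum_{n\in I_k}a_n=0.
\end{equation}
Let $\Delta_j=\{n:2^{-j-1}<e_n\le2^{-j}\}$ and $s_j=\sum_{n\in\Delta_j}e_n$. Since $\sum_j\min(s_j,1)=\infty$, there are $u_j\in(0,1]$ with $u_j\to0$ and $\sum_ju_j\min(s_j,1)=\infty$. Put $a_n=\eps e_nu_j/(6\max(s_j,1))$ for $n\in\Delta_j$. If $k\in\Delta_j$, then $I_k\subset\Delta_{j-1}\cup\Delta_j$. This gives (\ref{eq-an}).

Under $P_0$ let the following be independent: events $G_n$ of probability $a_n$; a fair sign $\zeta$; and $J\in\{1,2,\dots,\infty\}$ with $P_0(n\le J<\infty)=\eps e_n$. Put
\[
\xi=\zeta\I_{\{J<\infty\}},\qquad\cC_n=\sigma\big((G_k)_{k\ge1},\,J\wedge n,\,\zeta\I_{\{J<n\}}\big).
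\]
Let $R_k=\frac12P_0+\frac12P_0(\,\cdot\,|G_k,\,J=k,\,\zeta=1)$. Then
\begin{equation}\label{eq-candidate}
\bar\eta_k:=E_{R_k}[\xi|\cC_k]=\xi\I_{\{J<k\}}+\frac{\I_{G_k\cap\{J\ge k\}}}{1+a_kP_0(J\ge k)}.
\end{equation}
With $e_0=2$, define
\[
F_k=\bigcap_{n\in I_k}G_n^c,\qquad w_k=\frac\eps4\min(e_k,\,e_{k-1}-e_k),\qquad p_k=4\eps e_k-w_kE_{R_k}[(\xi-\bar\eta_k)^2].
\]
Then $0<p_k\le4\eps e_k$ and $p_k+w_k<1$. For $k\ge1$ put
\[
P_k=(1-p_k-w_k)\,P_0\big(\,\cdot\,|F_k\cap\{J<k\text{ or }J=\infty\}\big)+p_k\,P_0\big(\,\cdot\,|F_k\cap\{J=k\}\big)+w_kR_k,
\]
and let $\rho=\sup_{k\ge1}E_{P_k}$. Each $P_k$ is equivalent to $P_0$, and $P_k\to P_0$ in total variation by (\ref{eq-an}). So (\ref{eq-check}) holds.

Since $F_k\subset G_k^c$, the function (\ref{eq-candidate}) is a conditional expectation of $\xi$ given $\cC_k$ under each of the three components of $P_k$. Its risks under the first two are $0$ and $1$. Hence
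\[
\bar\eta_k=E_{P_k}[\xi|\cC_k],\qquad E_{P_k}[(\xi-\bar\eta_k)^2]=4\eps e_k.
\]

We claim that $E_{P_k}[(\xi-\bar\eta_n)^2]\le4\eps e_n$ for $k\ne n$. We use
\[
(\xi-\bar\eta_n)^2\le\I_{\{n\le J<\infty\}}+3\,\I_{G_n}.
\]
If $k<n$, the expectation of the right side is at most $\eps e_n+3a_n\le4\eps e_n$. If $k>n$, then
\[
P_k(n\le J<\infty)\le2\eps(e_n-e_k)+4\eps e_k+w_k,\qquad P_k(G_n)\le w_k+a_n\I_{\{n\notin I_k\}}.
\]
Here $4w_k\le\eps(e_n-e_k)$. If $n\notin I_k$, then $e_n>2e_k$, and so $3a_n\le\eps(e_n-e_k)$. Adding these bounds proves the claim.

By Lemma \ref{lem-verify} i), $\eta_n=\bar\eta_n$ and $v_n=4\eps e_n$. Also $v_\infty=0$. Almost surely infinitely many $G_n$ occur, so (\ref{eq-candidate}) gives $\limsup_n\eta_n=1$ on $\{J=\infty\}=\{\xi=0\}$.
\end{proof}

\subsection{Operators with densities bounded below}

We say that the densities of $\rho$ are bounded below if there is $c>0$ with $P\ge cP_0$ for all $P\in\cP$. In this case (\ref{eq-increment}) gives
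\begin{equation}\label{eq-suborth}
c\,E_{P_0}[(\eta_n-\eta_m)^2]\le|v_n-v_m|.
\end{equation}
The next proposition is a converse. Up to a constant factor and a martingale that is eventually constant, every bounded sequence with such an increment bound is a sequence of minimum mean square estimators.

\begin{proposition}\label{prop-universal}
Let $(e_n)$ be a rate. Let $X_n$ be random variables with $|X_n|\le1$ and $E[(X_n-X_m)^2]\le|e_n-e_m|$ for all $m,n$. For every $\eps\in(0,1)$ there is a problem with rate $(e_n)$, on an extension of the probability space, such that $|dP/dP_0-1|\le\eps$ for all $P\in\cP$ and
\[
\eta_n=\delta X_n+\zeta\I_{\{J<n\}}.
\]
Here $\delta>0$ is a constant, $\zeta$ is bounded, and $J$ is a finite random integer.
\end{proposition}

\begin{proof}
Under $P_0$ let $(X_k)_{k\ge1}$, $J$, $\alpha$ and $\zeta$ be independent. Take $P_0(J\ge n)=e_n$, and let $\alpha$ and $\zeta$ each take the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Write $E=E_{P_0}$ and put
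\[
\xi=\alpha+\zeta,\qquad\cC_n=\sigma\big((X_k)_{k\ge1},\,J,\,\zeta\I_{\{J<n\}}\big).
\]
For $k\ge1$ let $b_k=\delta^2(E[X_k^2]-e_k)$ and
\[
\frac{dP_k}{dP_0}=\Big(1+2\delta X_k\alpha+2b_k(2\alpha^2-1)\Big)\Big(1+4\delta^2\I_{\{J\ge k\}}(2\zeta^2-1)\Big).
\]
Choose $\delta$ so small that all these densities lie in $[1-\eps,1+\eps]$, and let $\rho=\sup_{k\ge1}E_{P_k}$. Then (\ref{eq-check}) holds, and the same bounds hold for every $P\in\cP$.

Under $P_k$ the law of $((X_i),J)$ is unchanged. Given these variables, $\alpha$ and $\zeta$ are independent. Their conditional means are $\delta X_k$ and $0$, and their conditional second moments are $\frac12+b_k$ and $\frac12+2\delta^2\I_{\{J\ge k\}}$. Thus
\[
\bar\eta_n:=\delta X_n+\zeta\I_{\{J<n\}}=E_{P_n}[\xi|\cC_n],
\]
and
\begin{align*}
E_{P_k}[(\xi-\bar\eta_n)^2]&=\tfrac12+b_k-2\delta^2E[X_kX_n]+\delta^2E[X_n^2]+\tfrac12e_n+2\delta^2\min(e_n,e_k)\\
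&=\tfrac12+\big(\tfrac12+\delta^2\big)e_n-\delta^2\Big(|e_n-e_k|-E[(X_n-X_k)^2]\Big).
\end{align*}
This is largest for $k=n$. By Lemma \ref{lem-verify} i), $\eta_n=\bar\eta_n$ and $v_n=\frac12+(\frac12+\delta^2)e_n$. By Proposition \ref{prop-mean}, $v_\infty=\frac12$.
\end{proof}

\begin{theorem}\label{thm-orth}
For a rate $(e_n)$, the following are equivalent.

i) $\eta_n\to\eta_\infty$ almost surely in every problem with this rate in which the densities of $\rho$ are bounded below.

ii) $\sum_n\sqrt{e_n-e_{n+1}}\,\varphi_n$ converges almost surely for every orthonormal sequence $(\varphi_n)$.

iii) There is a probability measure $\mu$ on the positive integers such that
\begin{equation}\label{eq-majorizing}
\sup_n\int_0^1\mu\big(\{m:|e_m-e_n|\le u^2\}\big)^{-1/2}\,du<\infty.
\end{equation}

If these conditions fail, then for every $\eps\in(0,1)$ there is a problem with rate $(e_n)$ in which $|dP/dP_0-1|\le\eps$ for all $P\in\cP$ and $\eta_n$ diverges almost surely.
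\end{theorem}

\begin{proof}
The equivalence of ii) and iii) is part of Theorem \ref{thm-PB}. By (\ref{eq-suborth}) and the same theorem, they imply that $\eta_n$ converges almost surely. Proposition \ref{prop-mean} identifies the limit, so i) holds.

If they fail, Theorem \ref{thm-PB} gives variables $Y_n$ with $E[(Y_n-Y_m)^2]\le|e_n-e_m|$ that diverge with positive probability. They converge in probability to some $Y_\infty$. Take independent copies $(Y^i_n)_n$ of this sequence, and put
\[
X_n=\sum_{i\ge1}2^{-i}\min(1,|Y^i_n-Y^i_\infty|).
\]
By Minkowski's inequality, $(X_n)$ satisfies the assumptions of Proposition \ref{prop-universal}. It tends to $0$ in probability. Almost surely at least one copy diverges, so $\limsup_nX_n>0$. Thus $X_n$ diverges almost surely, and so do the estimators in Proposition \ref{prop-universal}.
\end{proof}

\begin{example}
The rate $e_n=n^{-q}$, $q>0$, forces almost sure convergence for all operators exactly when $q>1$. In particular, the parametric rate $1/n$ is not enough.

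If the densities are bounded below, every such rate is enough. The threshold is then logarithmic: by Theorem \ref{thm-RMT}, the rate $e_n=(\log_2(n+1))^{-q}$ forces almost sure convergence exactly when $q>2$.
\end{example}

\begin{remark}
Suppose that $cP_0\le P\le CP_0$ for all $P\in\cP$, with $0<c\le C<\infty$. Then divergence can occur only if the data do not determine $\xi$. Indeed, with $\xi_m=E_{P_0}[\xi|\cC_m]$, Bayes' formula gives
\[
|\eta_n-\xi_m|\le\frac Cc\,E_{P_0}\big[|\xi-\xi_m|\,\big|\,\cC_n\big],\qquad n\ge m.
\]
If $\xi$ is $\cC_\infty$-measurable, letting $n\to\infty$ and then $m\to\infty$ yields $\eta_n\to\xi$ almost surely. The failure of the zero-one law in Section 4 therefore depends on the Girsanov densities having no such two-sided bound.
\end{remark}

\appendix

\section{Results quoted from the literature}

The first result is contained in Section 3 of \cite{JS}. The saddle point is obtained there in the proof of uniqueness.

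\begin{theorem}[Ji and Sun]\label{thm-JS}
Let $\rho$ be proper and continuous from above, let $\xi\in\mathbb{F}$, and let $\cC$ be a sub $\sigma$-algebra. Then $\rho[(\xi-\eta)^2]$ has an almost surely unique minimizer $\hat\eta$ among bounded $\cC$-measurable functions. Moreover, some $\hat P\in\cP$ satisfies
\[
\hat\eta=E_{\hat P}[\xi|\cC],\qquad E_{\hat P}[(\xi-\hat\eta)^2]=\rho[(\xi-\hat\eta)^2].
\]
\end{theorem}

The next result is due to Paszkiewicz \cite{Pas}, with another proof by Bednorz \cite{Bed}. For the formulation with general processes, see the chapter on orthogonal series in \cite{Tal}.

\begin{theorem}\label{thm-PB}
For a rate $(e_n)$, the following are equivalent.

i) $\sum_n\sqrt{e_n-e_{n+1}}\,\varphi_n$ converges almost surely for every orthonormal sequence $(\varphi_n)$.

ii) Some probability measure $\mu$ satisfies (\ref{eq-majorizing}).

iii) Every sequence of random variables with $E[(Y_n-Y_m)^2]\le|e_n-e_m|$ for all $m,n$ converges almost surely.
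\end{theorem}

\begin{theorem}[Rademacher and Menshov \cite{Men}; Tandori \cite{Tan}]\label{thm-RMT}
If $\sum_na_n^2\log^2n<\infty$, then $\sum_na_n\varphi_n$ converges almost surely for every orthonormal sequence $(\varphi_n)$. If $|a_n|$ is nonincreasing, this condition is also necessary.
\end{theorem}

\end{document}
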